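# A Change of Variables Proof of the Oracle Inequality for Change Point Detection and Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the estimation of a piecewise constant signal with recurring levels by penalized least squares over partitions. Its main statistical guarantee is an oracle inequality of Mazhar, Rojas, Fischione and Hesamzadeh, who derive it from Gaussian concentration. We prove it in a few lines from one affine change of variables and the inequality $\ln x\le x-1$. The estimator, the penalty and the range $a>1$ of the tuning parameter are unchanged. The proof also removes the additive constant and lowers the leading factor from $a/(a-1)$ to $3a/(3a-1)<3/2$. The adaptive risk bound and consistency follow.

## 1. Introduction

Many time series, such as prices or recordings of several speakers, move among a few regimes and visit each of them repeatedly. To describe such a series one has to locate the changes and decide which segments share a regime. Mazhar et al. (2019) treat both tasks as the choice of one partition of the sampling times, made by a penalized least squares criterion. Their main theorem (Theorem 6.1 there) compares the risk of the selected partition with that of the best one.

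Inequalities of this kind go back to Birgé and Massart (2001); see also Massart (2007) and Giraud (2015, Chapter 2). The difficulty is the inner product between the noise and the error of the selected estimator. Mazhar et al. follow the usual route. They enlarge each model by the unknown signal, split the inner product by Young's inequality, apply Gaussian concentration to the projected noise, and sum the integrated tails over the models. Related arguments appear in Rigollet and Hütter (2023) and Massart and Rivoirard (2025). A recent version of the inequality, stated for a sufficiently large constant, is given by Wang (2026).

A second line of work sums exponential moments against the prior. This idea is familiar from minimum description length estimation (Barron and Cover, 1991), and we borrow it. Chatterjee and Barron (2014) apply it to subset selection, using a discretization and the Laplace transform of the $\chi^2$ law. The closest argument to ours is Lemma A.1 of Dai et al. (2014), on aggregation of affine estimators, which offsets the inner product by a squared distance inside the exponential. There, and in Montuelle and Le Pennec (2014) and Bellec (2018), the exponential moment is controlled by estimates for linear and quadratic forms in the noise.

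**Main contribution**: We observe that the quantity to be controlled is exactly the logarithm of a ratio of two values of the noise density, one at the noise and one at an affine image of it. The mean of this ratio is the reciprocal of a determinant, so there is no moment left to estimate.

For comparison, the shortest proof we can assemble from the works above replaces concentration by exponential moments. It still needs the enlarged models, Young's inequality, the $\chi^2$ law of projected noise and the Laplace transform of that law. Our proof replaces these four ingredients by a single substitution in an integral. The substitution itself is classical, being the finite dimensional affine case of the transformation formula for Gaussian measures (see Ramer, 1974). We do not know of an earlier proof of a model selection inequality that uses it in this way.

**Structure of the paper**: Sections 2 and 3 set up the observation model and the partitions. Section 4 defines the criterion and records the one property of the penalty that we need. Section 5 states the oracle inequality and its consequences. The proofs are in the appendices and use no result from the references.

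## 2. Problem formulation

We observe
$$
Y=f^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_N),
$$
where $\sigma>0$ is known and $f^*\in\mathbb R^N$ is unknown. The signal is arbitrary, and piecewise constant vectors serve only to approximate it. With $\|\cdot\|$ the Euclidean norm, the risk of an estimator $\hat f$ is
$$
\mathcal R(\hat f)=\mathbb E\|\hat f-f^*\|^2 .
$$

## 3. Preliminaries and notation

A *model* $m$ is a partition of $\{1,\dots,N\}$, whose parts are called *clusters*. An index $i<N$ is a *change point* if $i$ and $i+1$ lie in different clusters. We write $D_m=d'_m+1$ for the number of clusters and $d''_m$ for the number of change points, so that $d'_m\le d''_m\le N-1$.

Let $\mathcal F_m$ be the space of vectors that are constant on each cluster. It has dimension $D_m$. We denote by $P_m$ the orthogonal projection onto $\mathcal F_m$ and by $\hat f_m=P_mY$ the least squares estimator.

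Finally, $C^N_k$ is the binomial coefficient, and $S^2(n,k)$ counts the partitions of $\{1,\dots,n\}$ into $k$ parts in which no part contains two consecutive integers.

## 4. Model selection criterion

Mazhar et al. use the prior weights
$$
p_m=\frac{e^{-d'_m-d''_m}}{B_N\,S^2(d''_m+1,d'_m+1)\,C^N_{d''_m}},
\qquad
B_N=\sum_{j=0}^{N-1}\sum_{k=j}^{N}e^{-j-k}.
\tag{4.1}
$$
These sum to at most one (Appendix A). Their criterion is
$$
\operatorname{Crit}(m)=\|Y-\hat f_m\|^2+\sigma^2K\operatorname{pen}(m),
\qquad
\operatorname{pen}(m)=2\ln\frac1{p_m}+D_m\ln\frac N{d'_m},
\tag{4.2}
$$
and it is minimized over the collection $\mathcal M$ of models with $e\,d'_m\le N$.

The model with one cluster has $d'_m=0$ and infinite penalty. For $N\le2$ it is the only model, and the bounds below are trivial. Otherwise it affects none of the minima, so we assume $N\ge3$ and remove it from $\mathcal M$. Theorem 5.1 and its proof are unchanged if this model is kept, with $\ln(N/0)$ replaced by any number that is at least $1$.

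On $\mathcal M$ we have $\ln(N/d'_m)\ge1$. Since $e^{-1/2}<2/3$, it follows that for every $K\ge3$,
$$
e^{-\operatorname{pen}(m)/2}\le p_m\,e^{-D_m/2}\le p_m\,(1-1/K)^{D_m}.
\tag{4.3}
$$
The last factor is the determinant that will appear in the proof.

## 5. Oracle inequality and bounds on the risk

**Theorem 5.1 (Oracle inequality).** *Let $(p_m)$ be positive weights with $\sum_{m\in\mathcal M}p_m\le1$, for instance (4.1). Let $a>1$ and $K=3a$, and let $\hat m$ be a measurable minimizer of (4.2) over $\mathcal M$. Then, for every $f^*\in\mathbb R^N$,*
$$
\mathcal R(\hat f_{\hat m})\le\frac K{K-1}\,\min_{m\in\mathcal M}\Big\{\mathcal R(\hat f_m)-2\sigma^2D_m+\sigma^2K\operatorname{pen}(m)\Big\}.
\tag{5.1}
$$
*In particular,*
$$
\mathcal R(\hat f_{\hat m})\le\min_{m\in\mathcal M}\left\{\frac a{a-1}\mathcal R(\hat f_m)+\frac{a^2\sigma^2}{a-1}\left(7+3(d'_m+1)\ln\frac N{d'_m}+6\ln\frac1{p_m}\right)\right\}.
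\tag{5.2}
$$

*Proof.* See Appendix B. ∎

Inequality (5.2) is Theorem 6.1 of Mazhar et al., where the minimum on the right is printed as "arg min". Its constants diverge as $a\downarrow1$, while those of (5.1) stay bounded. Their Corollary 6.1 also follows, with smaller constants.

**Corollary 5.1.** *Use the weights (4.1), and suppose that $f^*\in\mathcal F_{m^*}$ with $m^*\in\mathcal M$. Write $d'=d'_{m^*}$ and $d''=d''_{m^*}$.*

- *Adaptive bound: for $a=2$,*
$$
\mathcal R(\hat f_{\hat m})\le\frac{36}5\,\sigma^2\left((d'+1)\ln\frac N{d'}+2(d'+1)+2d''\ln\frac{e^2Nd'}{d''}\right).
\tag{5.3}
$$
- *Consistency: for fixed $a>1$ and $\sigma$, if $d''=o(N/\ln N)$, then $\mathcal R(\hat f_{\hat m})/N\to0$.*

*Proof.* See Appendix C. ∎

## 6. Conclusions

We have derived the oracle inequality for change point detection and clustering from the fact that the noise density integrates to one after a change of variables. The proof of (5.1) applies as written to any finite family of subspaces, any $K>1$ and any real-valued penalty such that
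$$
\sum_m(1-1/K)^{-D_m}\,e^{-\operatorname{pen}(m)/2}\le1 .
$$
For example, the penalty (4.2) can be used with any $K>1$ if the models satisfy $1\le d'_m\le(1-1/K)^2N$. We do not claim that this condition is the weakest possible; minimal penalties are studied by Birgé and Massart (2007).

The minimizing property of $\hat m$ is used only once. For any other measurable choice $\tilde m\in\mathcal M$, such as an approximate minimizer, (5.1) holds with the additional term $\frac K{K-1}\mathbb E[\operatorname{Crit}(\tilde m)-\operatorname{Crit}(\hat m)]$.

## References

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

P. C. Bellec. Optimal bounds for aggregation of affine estimators. *The Annals of Statistics*, 46(1):30–59, 2018.

L. Birgé and P. Massart. Gaussian model selection. *Journal of the European Mathematical Society*, 3:203–268, 2001.

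L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probability Theory and Related Fields*, 138:33–73, 2007.

S. Chatterjee and A. Barron. Information theoretic validity of penalized likelihood. arXiv:1401.6714, 2014.

D. Dai, P. Rigollet, L. Xia, and T. Zhang. Aggregation of affine estimators. *Electronic Journal of Statistics*, 8:302–327, 2014. Numbering as in arXiv:1311.2799.

C. Giraud. *Introduction to High-Dimensional Statistics*. CRC Press, 2015.

P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

P. Massart and V. Rivoirard. Concentration inequalities and cut-off phenomena for penalized model selection within a basic Rademacher framework. arXiv:2504.17559, 2025.

O. Mazhar, C. R. Rojas, C. Fischione, and M. R. Hesamzadeh. Bayesian model selection for change point detection and clustering. arXiv:1912.01308, 2019.

L. Montuelle and E. Le Pennec. PAC-Bayesian aggregation of affine estimators. arXiv:1410.0661, 2014.

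R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 15:166–187, 1974.

P. Rigollet and J.-C. Hütter. High-dimensional statistics. arXiv:2310.19244, 2023.

S. Wang. The minimax rate of denoising flows on trees. arXiv:2609.14091, 2026.

## Appendix

### Appendix A: Total mass of the prior

A model with $(d'_m,d''_m)=(j,k)$ is determined by its $k$ change points and by a grouping of the resulting $k+1$ segments into $j+1$ clusters, with neighboring segments in different clusters. There are thus at most $C^N_k\,S^2(k+1,j+1)$ such models. Under (4.1) their total weight is at most $e^{-j-k}/B_N$. Summing over $0\le j\le k\le N-1$ gives $\sum_mp_m\le1$. ∎

### Appendix B: Oracle inequality

*Proof of Theorem 5.1.* Let $\varphi(x)=(2\pi\sigma^2)^{-N/2}e^{-\|x\|^2/(2\sigma^2)}$ be the density of $\epsilon$. For each $m\in\mathcal M$, put
$$
u_m=\hat f_m-f^*=P_m\epsilon-(I-P_m)f^*,
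\qquad
W_m=e^{-\operatorname{pen}(m)/2}\,\frac{\varphi(\epsilon-u_m/K)}{\varphi(\epsilon)} .
$$
The matrix $I-P_m/K$ multiplies $\mathcal F_m$ by $1-1/K$ and fixes $\mathcal F_m^\perp$, so its determinant is $(1-1/K)^{D_m}$. A change of variables and (4.3) give
$$
\mathbb E\,W_m
=e^{-\operatorname{pen}(m)/2}\int_{\mathbb R^N}\varphi\Big(\big(I-\tfrac1KP_m\big)x+\tfrac1K(I-P_m)f^*\Big)\,dx
=\frac{e^{-\operatorname{pen}(m)/2}}{(1-1/K)^{D_m}}\le p_m .
$$
Since $\ln W_{\hat m}\le W_{\hat m}-1\le\sum_mW_m-1$, we obtain
$$
\mathbb E\ln W_{\hat m}\le0 .
\tag{B.1}
$$
On the other hand, expanding the squares and using $Y-\hat f_m=\epsilon-u_m$,
$$
\begin{aligned}
2K\sigma^2\ln W_m
&=2\langle\epsilon,u_m\rangle-\tfrac1K\|u_m\|^2-\sigma^2K\operatorname{pen}(m)\\
&=\big(1-\tfrac1K\big)\|u_m\|^2+\|\epsilon\|^2-\operatorname{Crit}(m).
\end{aligned}
\tag{B.2}
$$
Each term is a polynomial in $\epsilon$ and $\mathcal M$ is finite, so the terms remain integrable at $m=\hat m$. By (B.1), (B.2) and the definition of $\hat m$, every fixed $m\in\mathcal M$ satisfies
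$$
\begin{aligned}
\big(1-\tfrac1K\big)\mathcal R(\hat f_{\hat m})
&\le\mathbb E\big[\operatorname{Crit}(\hat m)-\|\epsilon\|^2\big]
\le\mathbb E\big[\operatorname{Crit}(m)-\|\epsilon\|^2\big]\\
&=\mathcal R(\hat f_m)-2\sigma^2D_m+\sigma^2K\operatorname{pen}(m),
\end{aligned}
$$
where the equality uses $\mathbb E\langle\epsilon,u_m\rangle=\sigma^2\operatorname{tr}P_m=\sigma^2D_m$. This is (5.1).

To deduce (5.2), drop the term $-2\sigma^2D_m$ and use $\frac K{K-1}=\frac{3a}{3a-1}\le\frac a{a-1}$. This gives (5.2) with $0$ in place of $7$. ∎

### Appendix C: Adaptive bound and consistency

*Proof of Corollary 5.1.* Since $f^*\in\mathcal F_{m^*}$, we have $\mathcal R(\hat f_{m^*})=\mathbb E\|P_{m^*}\epsilon\|^2=\sigma^2D_{m^*}$. Hence (5.1) gives
$$
\mathcal R(\hat f_{\hat m})\le\frac{K^2}{K-1}\,\sigma^2\operatorname{pen}(m^*).
\tag{C.1}
$$
The factors in the denominator of (4.1) satisfy
$$
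B_N\le(1-e^{-1})^{-2}<e,\qquad
C^N_{d''}\le\frac{N^{d''}}{d''!}\le\Big(\frac{eN}{d''}\Big)^{d''},\qquad
S^2(d''+1,d'+1)\le(d')^{d''}.
$$
For the last bound, number the $d'+1$ clusters so that the first segment lies in cluster $1$. Each of the other $d''$ segments avoids the cluster of its predecessor, which leaves at most $d'$ choices. Therefore
$$
\ln\frac1{p_{m^*}}\le d'+1+d''\ln\frac{e^2Nd'}{d''},
$$
and $\operatorname{pen}(m^*)$ is at most the expression in parentheses in (5.3). Taking $K=6$ in (C.1) proves (5.3).

Because $1\le d'\le d''$, the same expression is at most $4d''\ln(e^2N)$. This is $o(N)$ when $d''=o(N/\ln N)$, so (C.1) gives consistency. ∎

The bound in Corollary 6.1 of Mazhar et al. can be written as
$$
28\sigma^2+12\sigma^2\left((d'+1)\ln\frac N{d'}+2d'\ln\big(d''e^{13/6}\big)+2d''\ln\frac{e^2Nd'}{d''}\right).
$$
It is implied by (5.3), since $36/5<12$ and $d'+1\le2d'\le d'\ln(d''e^{13/6})$.
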